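# The Price of Forgetting Task Borders in Online Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The MTLAB algorithm learns $n$ tasks by treating their data as one stream. With $N$ hypotheses, losses in $[0,1]$ and about $m$ examples per task, its regret in true risks is $O(\sqrt{n\log N/m})$. It still uses the task borders to set its step size. We show what is lost without them.

Let the task sizes lie between $m$ and $(1+\gamma)m$, where $1/m\le\gamma\le1$. For $n\le e^{1/\gamma}$, the minimax expected regret of learners that do not know the past borders is $\Theta(\min\{n,(\sqrt{n\log N}+\gamma^2n)/\sqrt m\})$. In the long run the exponent changes. If $m$ is large in terms of $\gamma$, the optimal regret per task as $n\to\infty$ is $\Theta(\gamma^{5/2}/\sqrt m)$, for every fixed $N\ge2$. The lower half of this statement holds for all $m$ and $n$, so an uncertainty of one example in the task sizes already forces linear regret.

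## 1. Introduction

A learner that faces a sequence of small tasks should improve as the tasks accumulate. *Tasks Without Borders* (Anonymous) achieves this with MTLAB, which runs one online process through all examples and averages its iterates within each task. The regret per task is of order $1/\sqrt{nm}$, so it vanishes even if the task size $m$ stays bounded.

One use of the task structure remains inside that process: an example from a task of size $m_t$ receives the step size $\eta/m_t$. Can this be removed too? The question matters when a stream is a concatenation of unmarked sessions and every session should count equally. We answer it for finite hypothesis sets, bounded losses, expected regret, and sizes in $[m,(1+\gamma)m]$ with $1/m\le\gamma\le1$.

Our first contribution is the minimax regret without borders, up to universal constants, for up to $e^{1/\gamma}$ tasks. The price is an additive $\gamma^2/\sqrt m$ per task. It is quadratic in $\gamma$, although the weights of the examples are uncertain to first order in $\gamma$, and it does not depend on the number of hypotheses.

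Our second contribution is an explicit algorithm that attains this rate for small $\gamma$. Wrong weights do harm only if the tasks differ, and the algorithm turns those same differences into a gain.

Our third contribution is the price in the limit of infinitely many tasks. It is always at least of order $\gamma^{5/2}/\sqrt m$, and this order is attained once $m$ is large in terms of $\gamma$.

## 2. Multi-task learning from an unsegmented stream

Let $\mathcal H$ be a set of $N\ge2$ hypotheses. We identify an example with its loss vector $\ell\in[0,1]^{\mathcal H}$. For a function $f$ on $\mathcal H$ and a distribution $Q$, write $f(Q)=\sum_hQ(h)f(h)$. The letters $c,C$ denote positive universal constants that may change from line to line.

Task $t$ consists of an arbitrary distribution $D_t$ on $[0,1]^{\mathcal H}$ and an integer size
$$m\le m_t\le(1+\gamma)m .$$
Throughout, $m$ is an integer and $1/m\le\gamma\le1$. The task sequence is fixed in advance. Task $t$ supplies a list $S_t$ of $m_t$ independent examples, and its true risk is $\mathrm{er}_t(h)=\mathbb E_{\ell\sim D_t}\ell(h)$. The learner outputs a Gibbs predictor $\hat Q_t$ for each task. As for MTLAB, its regret is
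$$\mathcal R_n(Q)=\sum_{t=1}^n\big(\mathrm{er}_t(\hat Q_t)-\mathrm{er}_t(Q)\big).$$

**Definition 1.** A learner is *borderless* if $\hat Q_t$ depends only on the concatenation $S_1\cdots S_t$, on $t$ and $m_t$, and on a random seed. It is *streaming* if it computes a distribution $Q_i$ from the seed and the first $i-1$ examples, and $\hat Q_t$ is the average of the $Q_i$ over task $t$. Both kinds may know $n,m,\gamma$.

Streaming learners are borderless. A general borderless learner may store all data and may locate the current task exactly. It lacks only the earlier borders. Let
$$\mathfrak R_n=\inf_{\text{borderless learners}}\ \sup_{\text{task sequences}}\ \max_{h\in\mathcal H}\ \mathbb E\,\mathcal R_n(h).$$
All our upper bounds use streaming learners, so the results hold for either kind.

### 2.1. The minimax regret

**Theorem 1.** *For all $n,m,\gamma,N$,*
$$\mathfrak R_n\le C\min\Big\{n,\ \frac{\sqrt{n\log N}+\gamma^2n}{\sqrt m}\Big\}.$$
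*If $n\le e^{1/\gamma}$, the reverse inequality holds with $c$ in place of $C$.*

The term $\sqrt{n\log N/m}$ is the guarantee of MTLAB with a uniform prior and a tuned learning rate. The other term is the price of the borders. For instance, take two hypotheses and sizes in $\{m,m+1\}$. Then the minimax regret is of order $\sqrt{n/m}+n/m^{5/2}$ for all $n\le e^m$.

### 2.2. Connection to learning with hidden weights

Number the examples $\ell_1,\dots,\ell_T$, where $T\le2nm$. Put $\theta_i=\mathbb E\ell_i$, and put $w_i=m/m_t$ if example $i$ belongs to task $t$. A streaming learner satisfies
$$m\,\mathcal R_n(Q)=\sum_{i=1}^Tw_i\big(\theta_i(Q_i)-\theta_i(Q)\big).\tag{1}$$
This is prediction with expert advice under weights that are never revealed. Replacing $w_i$ by $1$ changes $\mathcal R_n$ by up to $\gamma n$.

The intuition for the much smaller price in Theorem 1 is as follows. Suppose the risk gap between two hypotheses fluctuates by $s\le1/\sqrt m$ from task to task. Wrong weights then cost about $\gamma s$ per task. Favouring the hypothesis that did better on the latest examples gains about $\sqrt m\,s^2$. The difference is at most of order $\gamma^2/\sqrt m$.

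### 2.3. Learning by duels

The algorithm in Figure 1 keeps a slowly changing distribution $\pi_i$ and a saturating counter for each pair of hypotheses. Its predictor draws two hypotheses from $\pi_i$ and lets their counter bias the choice between them. The update of $\pi_i$ rewards a hypothesis both for a small loss and for the gain made in its duels.

> **Input:** prior $P$, size $m$, learning rate $\alpha$
>
> **Initialization:** $\pi_1=P$ and $k=\lfloor\sqrt m/6\rfloor$. For $h\ne g$, draw $s_1(h,g)=k+1-s_1(g,h)$ uniformly from $\{1,\dots,k\}$.
>
> **For each example** $i=1,2,\dots$:
> - **set** $v_i(h,g)=(2s_i(h,g)-k-1)/k$ and $v_i(h,h)=0$
> - **output** $Q_i(h)=\pi_i(h)\big(1+\sum_g\pi_i(g)v_i(h,g)\big)$
> - **receive** $\ell_i$ and set $r_i(h,g)=(\ell_i(g)-\ell_i(h))/2$
> - **compute** $b_i(h)=\sum_g\pi_i(g)v_i(h,g)r_i(h,g)$ and $a_i=b_i/2-\ell_i$
> - **update** $\pi_{i+1}(h)=\pi_i(h)\big(1+\alpha(a_i(h)-a_i(\pi_i))\big)$
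> - **draw** fresh signs $y_i(h,g)=-y_i(g,h)$ with conditional means $r_i(h,g)$, and let $s_{i+1}$ be $s_i+y_i$ clipped to $[1,k]$

*Figure 1.* DUEL algorithm

**Theorem 2.** *There are universal constants $\gamma_0,\alpha_0>0$ such that, if $1/m\le\gamma\le\gamma_0$ and $0<\alpha\le\alpha_0/\sqrt m$, DUEL satisfies for every fixed $Q$*
$$\mathbb E\,\mathcal R_n(Q)\le C\left(\frac{1+\mathrm{KL}(Q|P)}{\alpha m}+\alpha n+\frac1{\sqrt m}\sum_{t=1}^n\Big(\frac{m_t}m-1\Big)^2\right).$$

The first two terms have the form of the MTLAB bound. The last adapts to the actual sizes, and the algorithm does not use $\gamma$.

## 3. Bounds for long task sequences

Over a very long sequence, a learner can correct for the borders statistically. What it cannot recover is the number of tasks in a long run of identical ones. That ambiguity determines the limit.

**Theorem 3.** *(a) For all $n,m,\gamma,N$, we have $\mathfrak R_n\ge c\,\gamma^{5/2}n/\sqrt m$.*

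*(b) For every $\gamma\in(0,1]$ there is an $m_\gamma$ such that, for all $m\ge m_\gamma$ and all $N$,*
$$\limsup_{n\to\infty}\frac{\mathfrak R_n}n\le C\,\frac{\gamma^{5/2}}{\sqrt m}.$$

Part (b) shows that the lower bound of Theorem 1 needs some restriction on $n$. Part (a) shows that a per-task term that persists as $n\to\infty$, which MTLAB was designed to avoid, returns for every borderless learner. Together, Theorems 1 and 3 say exactly when the rate of MTLAB survives.

**Corollary.** *Fix $N$. Along any sequence of parameters $(n,m,\gamma)$, we have $\mathfrak R_n=O(\sqrt{n/m})$ if and only if $\gamma=O(n^{-1/4})$.*

## 4. Conclusion

The dependence of MTLAB on task borders cannot be removed. For finite classes, forgetting the borders adds a regret of order $\gamma^2/\sqrt m$ per task for up to $e^{1/\gamma}$ tasks. For large $m$, it costs $\gamma^{5/2}/\sqrt m$ per task in the limit. We have not located the transition between the two exponents, and our proof gives no explicit value of $m_\gamma$.

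## References

Aberlé, C., Quinn, E., and Saday, A. Look buddy, it's transient, shifting like water: Learning dimensions for punctuated equilibria. arXiv:2611.39238, 2026.

Aljundi, R., Kelchtermans, K., and Tuytelaars, T. Task-free continual learning. *CVPR*, 2019.

Alquier, P., Mai, T. T., and Pontil, M. Regret bounds for lifelong learning. *AISTATS*, 2017.

Anonymous. Tasks without borders: A new approach to online multi-task learning. Manuscript.

Assouad, P. Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris*, 1983.

Benveniste, A., Métivier, M., and Priouret, P. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

Bhaskara, A., Gollapudi, S., Im, S., Kollias, K., and Munagala, K. Online learning and bandits with queried hints. *ITCS*, 2023.

Blum, A. and Mansour, Y. From external to internal regret. *JMLR*, 2007.

Cesa-Bianchi, N., Mansour, Y., and Stoltz, G. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

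Di Gregorio, S., Gupta, A., Leonardi, S., and Russo, M. Online convex optimization with sublinear noisy probes. arXiv:2606.14640, 2026.

Harrison, J., Sharma, A., Finn, C., and Pavone, M. Continuous meta-learning without tasks. *NeurIPS*, 2020.

Hellman, M. and Cover, T. Learning with finite memory. *Ann. Math. Statist.*, 1970.

Kapralov, M. and Panigrahy, R. Prediction strategies without loss. *NIPS*, 2011.

Lepski, O., Nemirovski, A., and Spokoiny, V. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.

Willems, J. C. Dissipative dynamical systems, part I. *Arch. Rational Mech. Anal.*, 1972.

Williamson, J., Datta, S., and Satten, G. Marginal analyses of clustered data when cluster size is informative. *Biometrics*, 2003.

Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

---

# Supplementary material

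## Related work

The regret bounds for MTLAB and those of Alquier et al. (2017) assume known borders. Practical methods for unsegmented streams include those of Aljundi et al. (2019) and Harrison et al. (2020). Aberlé et al. (2026) show that unannounced distribution shifts cost at most a logarithmic factor in realizable mistake bounds. There every example counts equally, so no hidden weights arise.

Blum & Mansour (2007) treat weighted regret when the weights are revealed. In statistics, the difference between weighting clusters and weighting observations is studied as *informative cluster size* (Williamson et al., 2003), with the clusters observed. We know of no earlier minimax bound for the regret of Section 2 with unknown borders.

Several of our tools are borrowed. Choosing the better of two sampled experts appears in Bhaskara et al. (2023), with a comparison oracle for the coming round; Di Gregorio et al. (2026) study noisy comparisons. We have no oracle and use the saturating counters of Hellman & Cover (1970). Prediction with almost no loss is studied by Kapralov & Panigrahy (2011). The update of $\pi_i$ is the Prod rule of Cesa-Bianchi et al. (2007). Lemma S2 uses a storage function in the sense of Willems (1972), and Lemma S3 uses the Poisson-equation method (Benveniste et al., 1990). Example 3 uses moment matching as in Lepski et al. (1999).

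## Examples

The lower bounds come from three random task sequences. It suffices to bound their average regret with the learner's seed fixed.

**Lemma S1.** *Two vectors of independent signs with means $\mu,\mu'\in[-\frac12,\frac12]^T$ are at total variation distance at most $\|\mu-\mu'\|_2$.*

*Proof.* The KL divergence is at most $\sum_i(\mu_i-\mu_i')^2/(1-\mu_i'^2)$. Apply Pinsker's inequality. ∎

We also use the following fact. If $\omega$ is a uniform sign and $f\in[-1,1]$ is a statistic, then $\mathbb E[\omega f]$ is at most the total variation distance between the laws of the data under $\omega=\pm1$.

### Example 1: identical tasks

This is the standard construction of Assouad (1983). Let $d=\lfloor\log_2N\rfloor$ and $\mathcal H=\{\pm1\}^d$, with duplicates added to reach size $N$. Draw $\omega\in\{\pm1\}^d$ uniformly. All tasks have size $m$. An example has $\ell(h)=(1-h_xy)/2$, where $x$ is a uniform coordinate and $y$ is a sign with mean $s\omega_x$.

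Let $f_t$ be the mean of $h$ under $\hat Q_t$. Then
$$2\mathcal R_n(\omega)=\frac sd\sum_{t,x}(1-\omega_xf_{t,x}).$$
Coordinate $x$ is sampled $nm/d$ times on average. Lemma S1 and Jensen's inequality give $\mathbb E[\omega_xf_{t,x}]\le2s\sqrt{nm/d}$. Taking $s=\frac14\min\{1,\sqrt{d/(nm)}\}$ yields
$$\mathfrak R_n\ge c\min\{n,\sqrt{n\log N/m}\}.\tag{2}$$

In the next two constructions, an example from task $t$ is a sign $y$ with mean $\mu_t$. Two hypotheses have losses $\ell(h_\pm)=(1\mp y)/2$, and all others duplicate $h_+$. We draw one uniform sign $\omega$. With $f_t=1-2\hat Q_t(h_-)$,
$$2\mathcal R_n(h_\omega)=\sum_t(\omega-f_t)\mu_t.\tag{3}$$
The tasks come in groups that are independent given $\omega$. A task with $\mu_t=0$ is *blank*, and blank tasks fill any remainder at the end. Put $\Delta=\lfloor\gamma m\rfloor\ge\gamma m/2$.

### Example 2: invisible borders

Let $J=\lceil m/\Delta\rceil\le3/\gamma$. A run of $(J+1)m$ examples can be cut into $J+1$ tasks of allowed sizes, or into $J$ such tasks. A group consists of two such runs in uniformly random order: one with $J+1$ tasks of mean $\omega s$, and one with $J$ tasks of mean $-\omega s$. Thus $\sum\omega\mu_t=s$ in each group.

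For either $\omega$, the two runs have means $(s,-s)$ or $(-s,s)$ with equal probability. The examples of earlier groups are therefore independent of $\omega$ and of the current group. Condition on the order within the current group, which fixes its borders. Lemma S1 gives
$$\mathbb E[f_t\mu_t]\le2s^2\sqrt{2(J+1)m}.$$
Each group contributes at least $s-12J^{3/2}\sqrt m\,s^2$ to the expectation of (3). Take $s=1/(24J^{3/2}\sqrt m)$. If $n\ge2J+1$, there are at least $cn/J$ groups, so
$$\mathfrak R_n\ge c\,\gamma^{5/2}n/\sqrt m.\tag{4}$$
If $n<2J+1$, then $\gamma n\le9$, and (4) follows from (2).

### Example 3: borders hidden by moment matching

Assume $n\le e^{1/\gamma}$. We show that
$$\mathfrak R_n\ge c\,\gamma^2n/\sqrt m.\tag{5}$$
Let $p=2m+\Delta$ and $K=\lceil p/\Delta\rceil$. Then $2/\gamma\le K\le8/\gamma$ and $2m+\Delta\le K\Delta\le4m$. By (2), we may assume $n\ge4K$.

**The group.** Draw $u_0$ uniformly from $\{0,\dots,p-1\}$. A group begins with $K$ blank tasks of total size $Km+u_0$. It continues with $K$ *slots* of $p$ examples each, and it ends with $K$ blank tasks of total size $Km+p-u_0$. Its length does not depend on $u_0$.

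Each slot has two tasks, of which the second is blank. Given an amplitude $a$, a slot has one of three types.

| Type | Sizes | Mean of the first task |
|---|---|---|
| short | $m,\ m+\Delta$ | $a$ |
| long | $m+\Delta,\ m$ | $-am/(m+\Delta)$ |
| empty | $m,\ m+\Delta$ | $0$ |

Let $U_j$ be the uniform probability vector on $\{0,\dots,j-1\}$, and let $I_0$ be the indicator of $\{0,\dots,(K-1)p-1\}$. Slot $b\in\{0,\dots,K-1\}$ has offset $u=u_0+bp$. Given $u_0$, the slots are independently short or long with probabilities
$$\sigma_S(u)=\tfrac12(I_0*U_{m+\Delta})(u),\qquad\sigma_L(u)=\tfrac12(I_0*U_m)(u),$$
and empty otherwise. Both probabilities equal $\frac12$ unless $b\in\{0,K-1\}$. Both functions are supported in $[0,Kp)$, and each offset in this range occurs with probability $1/p$. Hence the expected number of short slots is $(K-1)/2$, and so is that of long slots.

Write the vector of means of the group's examples as $a\xi$. Then $\|\xi\|_2^2\le Km$. Indexing positions by offset,
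$$\mathbb E\xi=\frac mp\,(\sigma_S*U_m-\sigma_L*U_{m+\Delta})=0.\tag{6}$$

**The amplitude.** Fix a real odd Schwartz function $\chi$ with $\int\chi(x)\sin(\tau x)\,dx=\tau$ for $|\tau|\le1$. It is obtained by Fourier inversion of a smooth, odd, compactly supported extension of $\tau\mapsto\tau$. Let $X$ have density proportional to $\max(\chi,0)$. Then $\mathbb EX^2<\infty$, and $\mathbb E\sin(\tau X)=\beta\tau$ for $|\tau|\le1$, where $\beta=1/\|\chi\|_1$.

Let $q=C_1K$, with a universal integer $C_1\ge14$ to be chosen. Each group uses $a=\omega A$, where $A$ is a fresh copy of $\sin(X/q)/(2\sqrt m)$. Every sine polynomial $g$ of degree at most $q$ satisfies $\mathbb Eg(X/q)=\beta g'(0)/q$. Consequently
$$\mathbb EA=\frac\beta{2q\sqrt m},\qquad\mathbb EA^j=0\ \text{ for odd }3\le j\le q.$$
Also $\mathbb EA^2\le C/(q^2m)$. In each group,
$$\mathbb E\sum_t\omega\mu_t=\mathbb EA\cdot\frac{K-1}2\cdot\frac\Delta{m+\Delta}\ge\frac\beta{4q\sqrt m}.\tag{7}$$

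**Earlier groups reveal almost nothing.** Given $a$, the density of a group's examples with respect to uniform signs is
$$\mathbb E_\xi\prod_i(1+a\xi_iy_i)=\sum_ja^jW_j(y),$$
where $W_j$ is multilinear and homogeneous of degree $j$. The $W_j$ are orthogonal, and $\|W_j\|_2^2\le(Km)^j/j!$. By (6), $W_1=0$.

The densities under $\omega=\pm1$ differ by $2\sum_{j\text{ odd}}\mathbb E[A^j]W_j$. Their total variation distance is therefore at most
$$\Big(\sum_{j>q}\frac{(K/4)^j}{j!}\Big)^{1/2}\le e^{-q},$$
since each summand is at most $(eK/4j)^j\le e^{-3j}$.

Fix the first task $t$ of some slot. Replace the examples of all earlier groups by an independent draw from their law under $\omega=1$. Since $n\le e^{q/2}$, this changes $\mathbb E[f_t\mu_t]$ by at most $ne^{-q}/\sqrt m\le C/(q^2\sqrt m)$.

**The current group reveals little.** Its amplitude $a$ is symmetric and is now independent of the earlier examples. Condition on $|a|$, on $u_0$ and on the type of the current slot. This fixes both borders of task $t$.

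Couple the two signs of $a$ as follows. Keep the types of the first, last and current slots, and exchange short with long in all others. A short slot with amplitude $a$ and a long slot with amplitude $-a$ have mean vectors at squared distance $a^2m\Delta/(m+\Delta)\le a^2\Delta$. The total squared distance is thus at most $a^2(K\Delta+12m)\le16a^2m$. By Lemma S1 and convexity of total variation, $\mathbb E[f_t\mu_t]\le4\sqrt m\,\mathbb EA^2$ after the replacement.

Hence $\mathbb E[f_t\mu_t]\le C/(q^2\sqrt m)$ in the original experiment. By (7), each group contributes at least
$$\frac\beta{4q\sqrt m}-\frac{CK}{q^2\sqrt m}$$
to the expectation of (3). For large $C_1$ this is at least $c/(K\sqrt m)$. There are $\lfloor n/4K\rfloor$ groups, which proves (5).

## Proofs

### One counter

Let $y_i$ be independent signs with deterministic means $\rho_i\in[-\frac12,\frac12]$, and let $k\ge2$. The state $s_1$ is uniform on $\{1,\dots,k\}$ and independent of the signs. The state $s_{i+1}$ is $s_i+y_i$ clipped to $[1,k]$. Put $v_i=(2s_i-k-1)/k$ and $\nu_i=\mathbb Ev_i$. Define
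$$\psi_k(r)=\min\{kr^2,|r|\},\qquad\phi_k(r)=\min\{kr^2,1/k\}.$$
Separating the cases $|r|\le1/k$ and $|r|>1/k$ gives
$$\delta|r|\le\varepsilon\psi_k(r)+\frac{\delta^2}{\varepsilon k}\qquad(0\le\delta\le\varepsilon).\tag{8}$$

**Lemma S2.** *Let $I$ be an interval of indices.*

*(a) Changing the state at the start of $I$ by one changes the conditional expectation of $\sum_I\rho_iv_i$ by at most $2$.*

*(b) If $\rho_i=r$ on $I$, then $\sum_I\rho_i\nu_i\ge|I|\psi_k(r)/6-2k$.*

*(c) There are numbers $V_i\in[k\nu_i^2/4,\,k]$ with*
$$\rho_i\nu_i\ge V_{i+1}-V_i+\frac{V_i}{6k^2}-\frac{2\rho_i^2}k.$$

*(d) Let $|I|\ge36k^2$ and $r\ge0$. If $\rho_i\ge r$ throughout $I$, or $\rho_i\le-r$ throughout $I$, then $\sum_IV_i/k^2\ge c|I|\phi_k(r)$.*

*(e) Suppose $\rho$ is constant on each task, all tasks have size at least $36k^2$, and $k$ exceeds a universal constant. Then $\sum_I\rho_i\nu_i\ge c_0\sum_I\psi_k(\rho_i)-5k$ for a universal $c_0>0$.*

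*Proof.* (a) Drive two counters with adjacent starting states by the same signs. They stay adjacent until the time $\tau$ at which they merge. The event $\{i<\tau\}$ is independent of $y_i$, so the difference in question is
$$\frac2k\,\mathbb E\sum_{i\in I,\ i<\tau}y_i.$$
The lower counter moves freely in $\{1,\dots,k-1\}$ until a step would take it to $0$ or $k$, and that step merges the two. The sum therefore has absolute value at most $k$.

(b) By symmetry, let $r\ge0$. The stationary law for constant mean $r$ is proportional to $e^{\lambda s}$, where $\lambda=\log\frac{1+r}{1-r}\ge2r$. Pairing $v$ with $-v$ shows that its mean of $v$ is $M=\mathbb E[|v|\tanh(\lambda k|v|/2)]$. Under this law $|v|$ is stochastically larger than under the uniform law. Concavity of $\tanh$ gives
$$M\ge\tanh(kr)\,\frac{k^2-1}{3k^2}\ge\frac16\min\{1,kr\}.$$
By (a), starting $I$ from the stationary law changes the sum by at most $2k$.

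(c) Put $d_i(j)=\Pr(s_i>j)-(1-j/k)$ for $1\le j<k$, and $d_i(j)=0$ for other integers $j$. Let $V_i=\|d_i\|_2^2$. Since $\nu_i=\frac2k\sum_jd_i(j)$, the stated range of $V_i$ follows. With $p_\pm=(1\pm\rho_i)/2$,
$$d_{i+1}(j)=p_+d_i(j-1)+p_-d_i(j+1)+\rho_i/k\qquad(1\le j<k).\tag{9}$$
Summing the square of the right side over the larger range $0\le j\le k$ gives
$$V_{i+1}\le V_i-p_+p_-\mathcal E+\rho_i\nu_i+\frac{(k+1)\rho_i^2}{k^2},\qquad\mathcal E=\sum_j\big(d_i(j-1)-d_i(j+1)\big)^2.$$
Each $d_i(j)$ is a signed sum of at most $k$ of the differences in $\mathcal E$, so $V_i\le k^2\mathcal E$. Finally, $p_+p_-\ge1/6$.

(d) By symmetry, assume $\rho_i\ge r$. Let $d_*\ge0$ be the vector of the stationary law in (b). Then $\|d_*\|^2\ge kM^2/4\ge ck^2\phi_k(r)$.

The difference of two solutions of (9) with the same means solves (9) without its last term. By the computation in (c), its squared norm shrinks by a factor $1-1/(6k^2)$ per step. So its norm at least halves in $j_0=9k^2$ steps.

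For $i,i+j_0\in I$, let $d'$ result from $d_i$ after $j_0$ steps with mean $r$. A monotone coupling gives $d_{i+j_0}\ge d'$ coordinatewise. Thus $0\le d_*\le d_{i+j_0}+(d_*-d')$, and
$$\|d_*\|\le\|d_{i+j_0}\|+\tfrac12\big(\|d_*\|+\|d_i\|\big).$$
Hence $\|d_*\|^2\le5(V_i+V_{i+j_0})$. Sum over the at least $3|I|/4$ such indices $i$.

(e) Consider a whole task $[a,b)$ with mean $r$. We claim that
$$\sum_{i=a}^{b-1}\rho_i\nu_i\ge V_b-V_a+c_0(b-a)\psi_k(r).$$
If $|r|\ge1/k$, this follows from (b) for $c_0\le1/12$, because $(b-a)\psi_k(r)/12\ge3k$. If $|r|<1/k$, it follows from (c) and (d) for large $k$, because $\phi_k(r)=\psi_k(r)$ and $2r^2/k=2\psi_k(r)/k^2$.

Summing over the whole tasks in $I$ loses at most $k$. By (b), the at most two partial tasks lose $2k$ each. ∎

In DUEL the gain of a counter is multiplied by random weights that depend on the same examples. The next lemma handles this dependence.

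**Lemma S3.** *Assume the conditions of Lemma S2(e). Let $(\mathcal F_i)$ be a filtration such that $s_i$ is $\mathcal F_i$-measurable and $y_i$ is independent of $\mathcal F_i$. Write $\mathbb E_i=\mathbb E[\,\cdot\mid\mathcal F_i]$. For adapted $\kappa_i\in[0,1]$,*
$$\mathbb E\sum_{i=1}^T\kappa_i\big(\rho_iv_i-c_0\psi_k(\rho_i)\big)\ge-7\,\mathbb E\Big[k\kappa_1+\sum_{i=1}^T\big(|\kappa_{i+1}-\kappa_i|+k\,|\mathbb E_i\kappa_{i+1}-\kappa_i|\big)\Big].$$

*Proof.* Define
$$Z_i=\sum_{j=i}^T\rho_j\big(\mathbb E[v_j\mid s_i]-\nu_j\big),\qquad U_i=\max_{i-1\le j\le T}\ \sum_{l=i}^j\big(c_0\psi_k(\rho_l)-\rho_l\nu_l\big).$$
By Lemma S2(a), $Z_i$ is a centred $2$-Lipschitz function of $s_i$. Hence $|Z_i|\le2k$ and $|Z_{i+1}-\mathbb E_iZ_{i+1}|\le4$. By Lemma S2(e), $0\le U_i\le5k$. Moreover,
$$Z_i=\rho_i(v_i-\nu_i)+\mathbb E_iZ_{i+1},\qquad U_i\ge c_0\psi_k(\rho_i)-\rho_i\nu_i+U_{i+1}.$$
So $Y_i=Z_i-U_i$ satisfies $|Y_i|\le7k$, $Y_{T+1}=0$, and $\rho_iv_i-c_0\psi_k(\rho_i)\ge Y_i-\mathbb E_iY_{i+1}$. Summation by parts bounds the left side of the lemma below by
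$$\mathbb E\Big[\kappa_1Y_1+\sum_i(\kappa_{i+1}-\kappa_i)Y_{i+1}\Big].$$
Split $Y_{i+1}$ into $\mathbb E_iY_{i+1}$ and a remainder of absolute value at most $4$. ∎

### The finite-horizon bounds

**Proof of Theorem 2.** Since $m\ge1/\gamma_0$, we may assume that $k$ is large. Antisymmetry of $v_i$ shows that $Q_i$ is a distribution and that $\ell_i(Q_i)=\ell_i(\pi_i)-b_i(\pi_i)$.

We have $|a_i(h)-a_i(\pi_i)|\le2$. Apply $\log(1+x)\ge x-x^2$, valid for $|x|\le\frac12$, to the factors of $\pi_{T+1}(h)/P(h)$, and average over $h\sim Q$. This gives $\sum_i(a_i(Q)-a_i(\pi_i))\le\mathrm{KL}(Q|P)/\alpha+4\alpha T$. Equivalently,
$$\sum_i\big(\ell_i(Q_i)-\ell_i(Q)\big)\le\frac{\mathrm{KL}(Q|P)}\alpha+4\alpha T-\frac12\sum_i\big(b_i(Q)+b_i(\pi_i)\big).\tag{10}$$

Let $\mathcal F_i$ be the history before example $i$, and let $\rho_i(h,g)=(\theta_i(g)-\theta_i(h))/2$. Define
$$\Psi(h)=\mathbb E\sum_{i,g}\pi_i(g)\psi_k(\rho_i(h,g)),\qquad\bar\Psi=\mathbb E\sum_{i,h,g}\pi_i(h)\pi_i(g)\psi_k(\rho_i(h,g)).$$
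Put $\bar\rho_i=\sum_{h,g}\pi_i(h)\pi_i(g)|\rho_i(h,g)|$. By (8), $\mathbb E\sum_i\bar\rho_i\le\bar\Psi+T/k$. The update rule gives
$$\sum_g|\pi_{i+1}(g)-\pi_i(g)|\le2\alpha,\qquad\sum_g|\mathbb E_i\pi_{i+1}(g)-\pi_i(g)|\le3\alpha\bar\rho_i.$$
For the products $\pi_i(h)\pi_i(g)$, the corresponding sums over $h,g$ are at most $4\alpha$ and $6\alpha\bar\rho_i+4\alpha^2$.

Apply Lemma S3 to the counter $(h,g)$ with $\kappa_i=\pi_i(g)$, and sum over $g$. Apply it again to every ordered pair with the product weights, and sum over the pairs. For every $h$ we obtain
$$\mathbb E\sum_i\big(b_i(h)+b_i(\pi_i)\big)\ge c_0\Psi(h)+c_0\bar\Psi-C(k+\alpha T+k\alpha\bar\Psi).$$
For small $\alpha_0$ we have $Ck\alpha\le c_0$ and $k\le1/\alpha$. Since $Q_i$ is independent of $\ell_i$, (10) yields
$$\mathbb E\sum_i\big(\theta_i(Q_i)-\theta_i(Q)\big)\le C\Big(\frac{1+\mathrm{KL}(Q|P)}\alpha+\alpha T\Big)-\frac{c_0}2\Psi(Q).\tag{11}$$

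In task $t$ we have $0\le1-w_i\le\gamma_t:=m_t/m-1$. Also $Q_i\le2\pi_i$. If $4\gamma_0\le c_0/2$, then (8) gives
$$(1-w_i)|\theta_i(Q_i)-\theta_i(h)|\le4\gamma_t\sum_g\pi_i(g)|\rho_i(h,g)|\le\frac{c_0}2\sum_g\pi_i(g)\psi_k(\rho_i(h,g))+\frac{C\gamma_t^2}k.$$
Sum over $i$, average over $h\sim Q$, take expectations, and add to (11). The terms in $\Psi$ cancel. The theorem follows from (1). ∎

**Proof of Theorem 1.** The lower bound combines (2) and (5).

The upper bound $n$ is trivial, so assume $\log N\le nm$. If $\gamma\le\gamma_0$ and $\log N\le n$, use Theorem 2 with uniform $P$ and $\alpha=\alpha_0\sqrt{\log N/(nm)}$. In the remaining cases $n\le C(\sqrt{n\log N}+\gamma^2n)$, so it suffices to achieve regret $C(\sqrt{n\log N}+n)/\sqrt m$.

For this we use the scheme of Blum & Mansour (2007) with learned weights. Start from uniform $\pi_1$ and $u_1\equiv1$. Let $Q_i(h)\propto\pi_i(h)u_i(h)$ and $r_i(h)=\ell_i(Q_i)-\ell_i(h)$. Update
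$$\pi_{i+1}(h)=\pi_i(h)\big(1+\alpha u_i(h)r_i(h)\big),\qquad u_{i+1}(h)=\mathrm{clip}_{[1/2,1]}\big(u_i(h)+r_i(h)/\sqrt m\big).$$
Since $\sum_h\pi_i(h)u_i(h)r_i(h)=0$, each $\pi_i$ is a distribution when $\alpha\le\frac12$. As before,
$$\sum_iu_i(h)r_i(h)\le\frac{\log N}\alpha+\alpha T.$$
On a task, $w_i$ is a constant in $[\frac12,1]$. The projected gradient bound (Zinkevich, 2003) shows that the sum of $(w_i-u_i(h))r_i(h)$ over the task is at most $\sqrt m/8+m_t/(2\sqrt m)\le2\sqrt m$. Take $\alpha=\frac12\sqrt{\log N/(nm)}$ and use (1). ∎

### Estimating the effect of the weights

We now measure time in units of $m$ examples and means in units of $1/\sqrt m$. Fix $\varepsilon\in(0,1)$. Put $L=\lfloor1/(4\gamma)\rfloor$ and $K=L^2$. Assume that $\gamma$ is so small that $\gamma\le\varepsilon^2$, $L\ge1/(8\gamma)$ and $K\ge\gamma^{-3/2}$.

A *configuration* is a partition of $\mathbb R$ into tasks with lengths in $[1,1+\gamma]$, together with a real function $\vartheta$ that is constant on each task. Let $w(x)$ be the reciprocal length of the task containing $x$.

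Tile $(0,K]$ by *blocks* $J$ of length $L$. Let $r_J$ be the distance from $0$ to the convex hull of the values of $\vartheta$ on $J$. Define
$$\Phi=\int_0^K(1-w)\vartheta,\qquad B=\int_{-1}^{K+1}\psi_1(\vartheta)+L\sum_J\phi_{\sqrt L}(r_J).$$

**Lemma S4.** *For all $m$ large in terms of $\gamma$ and $\varepsilon$, there is a bounded function $\hat\Phi$ of the signs $y_i$, $-m<i\le(K+1)m$, with the following property. For every configuration, if the signs are independent with means $\rho_i$ and $\vartheta(x)=\sqrt m\,\rho_{\lceil mx\rceil}$ on $(-1,K+1]$, then*
$$|\mathbb E\hat\Phi-\Phi|\le2\varepsilon B+C\gamma^{5/2}K/\varepsilon.$$

*Proof.* **Step 1: $\vartheta$ nearly determines $\Phi$.** Consider two configurations with the same $\vartheta$ almost everywhere on $(0,K)$. A *run* $R$ is a maximal open subinterval of $(0,K)$ on which $\vartheta$ is constant. Always $|\int_R(w-w')|\le\gamma|R|$.

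If neither end of $R$ is $0$ or $K$, both ends are borders in both partitions. The integral is then a difference of task counts. It is an integer, so it vanishes when $|R|<1/\gamma$.

For runs with $|R|\ge1/\gamma$, use
$$\gamma|r|\le\varepsilon\big(\psi_1(r)+\phi_{\sqrt L}(r)\big)+3\gamma^{5/2}/\varepsilon.$$
For $|r|\le1/\sqrt L$ this follows from (8). For larger $|r|$ it follows from $\psi_1(r)\ge\sqrt\gamma\,|r|$. At least half of such a run is covered by blocks whose closures lie in the run.

At most two short runs remain, at the ends. By (8), each contributes at most $\varepsilon\int_R\psi_1(\vartheta)+\gamma/\varepsilon$, and $\gamma\le\gamma^{5/2}K$. Altogether,
$$|\Phi-\Phi'|\le2\varepsilon B^\circ+5\gamma^{5/2}K/\varepsilon.\tag{12}$$
Here $B^\circ$ is $B$ with the integral restricted to $(0,K)$ and the sum restricted to blocks whose closures lie in a run.

**Step 2: finitely many averages determine $\vartheta$.** Tile $(-1,K+1]$ by *cells* of length $\frac14$, and let $z$ be the vector of integrals of $\vartheta$ over the cells. Suppose two configurations have equal integrals on all cells in $(-\frac14,K+\frac14]$. We claim that $\vartheta=\vartheta'$ almost everywhere on $(0,K)$.

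Otherwise $\vartheta-\vartheta'$ takes both signs in some cell of $(0,K]$. Neither of two corresponding maximal intervals of constancy contains a whole cell. So $\vartheta-\vartheta'$ has three jumps within that cell and its two neighbours. But each partition has at most one border there.

**Step 3: a continuous approximation.** Put $\Sigma=2\varepsilon B+6\gamma^{5/2}K/\varepsilon$. We construct a continuous, compactly supported $f$ with $|f(z)-\Phi|\le\Sigma$ for every configuration.

Consider a sequence of configurations with $z\to z_0$. Every task meeting $[-\frac14,K+\frac14]$ contains a cell, so its value stays bounded. Along a subsequence, the borders and values of these tasks converge to those of a limit configuration. Then $\Phi$ converges to that of the limit, and the integrals of the limit on the cells in $(-\frac14,K+\frac14]$ are given by $z_0$. Moreover, $\liminf B$ is at least the $B^\circ$ of the limit. Indeed, if the closure of a block lies in a run of the limit, the values of all tasks meeting the block converge to the value of that run.

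Fix $z_0$. Let $f_0$ be the value of $\Phi$ at one such limit, or $0$ if there is no such sequence. Then $|f_0-\Phi|\le\Sigma$ for all configurations with $z$ in some neighbourhood of $z_0$. If not, a sequence of counterexamples has a second limit. By Step 2 the two limits have the same $\vartheta$ on $(0,K)$, which contradicts (12).

If $\|z\|_1>2(K+2)$, the value $0$ works. In that case $\psi_1(r)\ge|r|-1$ gives $B\ge\frac12\int_{-1}^{K+1}|\vartheta|$, so $|\Phi|\le2\varepsilon B$. A finite partition of unity combines these local values into $f$.

**Step 4: removing the noise.** Let $G$ be a centred Gaussian vector with covariance $\frac14\mathrm{Id}$. Approximate $f$ uniformly by a function whose Fourier transform is smooth and compactly supported. Dividing that transform by the characteristic function of $G$ gives a real Schwartz function $g$ with
$$\sup_z|\mathbb Eg(z+G)-f(z)|\le\gamma^{5/2}K.$$
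Let $\hat z$ be the vector of cell integrals of $x\mapsto\sqrt m\,y_{\lceil mx\rceil}$, and set $\hat\Phi=g(\hat z)$. It remains to show that $\mathbb Eg(\hat z)-\mathbb Eg(z+G)\to0$ as $m\to\infty$, uniformly over configurations.

The vector $\hat z-z$ is a sum of independent centred vectors of norm at most $2/\sqrt m$. Each coordinate has variance at most $\frac14$. Along a sequence with $\|z\|\to\infty$, both expectations therefore tend to $0$.

Along a sequence with $z$ convergent, $\int_{-1}^{K+1}|\vartheta|$ is bounded. Indeed, tasks containing a cell have bounded values, and any other task meets the window only in an outermost cell, whose integral bounds its contribution. Hence
$$\frac1m\sum_i\rho_i^2\le\frac1{\sqrt m}\int_{-1}^{K+1}|\vartheta|\to0.$$
So the covariance of $\hat z$ tends to $\frac14\mathrm{Id}$, and the Lindeberg central limit theorem applies. Every sequence has a subsequence of one of these two kinds, which proves uniformity. ∎

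### The long-run bounds

**Proof of Theorem 3.** Part (a) is (4). For $\gamma$ above any fixed constant, part (b) follows from Theorem 1. So let $\gamma$ be small and $m$ be large in terms of $\gamma$.

**The learner.** Cut the stream into epochs of $\Lambda$ examples. Below, $O(1)$ denotes a quantity bounded in terms of $m$ and $\gamma$ only. In each epoch the learner holds a distribution $\pi$ fixed. We condition on the earlier epochs.

For each $h$, draw fresh signs $y_i(h)$ with conditional means $(\ell_i(\pi)-\ell_i(h))/2$. They are independent over $i$, with means $\rho_i(h)=(\theta_i(\pi)-\theta_i(h))/2$. Feed them to two new counters, of sizes $k=\lfloor\sqrt m/6\rfloor$ and $k'=\lfloor\sqrt{Lm}/6\rfloor$. Let $v_i(h)$ be the average of the two outputs, and let $\nu_i(h)=\mathbb Ev_i(h)$. Predict
$$Q_i(h)=\pi(h)\big(1+\tfrac12(v_i(h)-v_i(\pi))\big).$$
With sums over the epoch, define the following functions of $h$:
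$$F=\sum_iw_i\rho_i,\qquad\Gamma=\sum_iw_i\nu_i\rho_i,\qquad\Gamma_0=\sum_i\nu_i\rho_i.$$
Then $F(\pi)=0$. The epoch contributes $2F(h)-\Gamma(\pi)$ in expectation to $m\mathcal R_n(h)$ in (1).

**The gain.** Fix $h$. Tile the epoch by windows of $Km$ examples, leaving at least $m$ and at most $O(1)$ examples at each end. After rescaling, each window has a configuration, with its own $\Phi$ and $B$.

Apply parts (c) and (e) of Lemma S2 to the small counter. Apply part (c) to the large counter, and part (d) on each block. The negative terms in (c) are at most $2\psi_k(\rho_i)/k$, so (e) absorbs them for large $m$. We obtain
$$\Gamma_0\ge c_1\sum_i\Big(\psi_k(\rho_i)+\frac{\nu_i^2}{k'}\Big)+c_1\sqrt m\sum_{\text{windows}}B-O(1)\tag{13}$$
for a universal $c_1>0$. Here we used that each example lies in at most two of the extended windows $(-1,K+1]$, together with the rescalings
$$\sqrt m\int\psi_1(\vartheta)=\sum_i\psi_{\sqrt m}(\rho_i),\qquad Lm\,\phi_{k'}(r_J/\sqrt m)\ge c\sqrt m\,L\,\phi_{\sqrt L}(r_J).$$
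In particular, $\Gamma_0\ge-O(1)$.

We have $|\nu_i\rho_i|\le\psi_k(\rho_i)+\nu_i^2/k$ and $\gamma k'/k\le C\sqrt\gamma$. Since $1-w_i\le\gamma$, (13) gives, for small $\gamma$,
$$|\Gamma-\Gamma_0|\le\Gamma_0/4+O(1).\tag{14}$$

**The payoffs.** Use Lemma S4 with $\varepsilon=c_1/16$, and put $\hat F=\sum_iy_i-\sqrt m\sum_{\text{windows}}\hat\Phi$. The sum of $(1-w_i)\rho_i$ over a window equals $\sqrt m\,\Phi$. By (13),
$$|\mathbb E\hat F-F|\le\Gamma_0/8+\zeta,\qquad\zeta=C\gamma^{5/2}\Lambda/\sqrt m+O(1).$$
The learner can compute $A=2\hat F+\frac12\sum_iv_iy_i$ for every $h$. By (14), after enlarging the $O(1)$ in $\zeta$,
$$2F-3\zeta\le\mathbb EA\le2F+\Gamma+3\zeta.$$
Use the left inequality at $h$, and average the right one over $\pi$. The epoch's contribution is then at most $\mathbb E[A(h)-A(\pi)]+6\zeta$.

Choose the successive distributions $\pi$ by exponential weights on the payoffs $A$. These are bounded independently of $n$, so the sum of $A(h)-A(\pi)$ over the epochs is at most $o(n)$, uniformly over task sequences. There are at most $2nm/\Lambda$ complete epochs, and a final incomplete one contributes at most $\Lambda$ to (1). Hence
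$$\limsup_{n\to\infty}\frac{\mathfrak R_n}n\le\frac{12\zeta}\Lambda\le\frac{C\gamma^{5/2}}{\sqrt m}+\frac{O(1)}\Lambda.$$
Let $\Lambda\to\infty$. ∎

**Proof of the Corollary.** Sufficiency follows from Theorem 1. Conversely, suppose $\mathfrak R_n=O(\sqrt{n/m})$. For parameters with $n\le e^{1/\gamma}$, (5) gives $\gamma^2\sqrt n=O(1)$. For the others, $\gamma>1/\log n$, and (4) gives $\sqrt n=O(\log^{5/2}n)$. Then $n$ is bounded, and so is $\gamma n^{1/4}$. ∎
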